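# Wald and likelihood ratio tests of large dimensional Gaussian covariance structures with many parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the hypothesis that a Gaussian covariance matrix, or its inverse, lies in a given $d$-dimensional linear space, when $p/n\to q\in(0,1)$ and $d$ grows with $n$. Under one condition on a leverage matrix, Wald's statistic is shown to be asymptotically normal, with a null mean and variance that depend only on $n$, $p$ and $d$. The condition admits every structure with $d=o(n)$, and evenly spread, well conditioned structures with $d=o(n^{3/2})$. Each parameter of a linear covariance structure removes $(1+q)/(1-q)$ degrees of freedom instead of one, and the local noncentrality is multiplied by $(1-q)^2$. Examples show that this law can fail at the boundary of the condition, and that the exponent $3/2$ is sharp. The method also gives the null laws of likelihood ratio tests and of the tests of fit in factor analysis with finitely many strong factors. Where the likelihood is not concave, these results concern a consistent local maximum.

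## 1. Introduction

Let $\mathcal L$ be a given $d$-dimensional space of symmetric $p\times p$ matrices. The two linear hypotheses on a covariance matrix (Anderson, 1970) are
$$H_0:\ \Sigma\in\mathcal L\qquad\text{v.s.}\qquad H_1:\ \Sigma\notin\mathcal L, \tag{1.1}$$
$$H_0:\ \Sigma^{-1}\in\mathcal L\qquad\text{v.s.}\qquad H_1:\ \Sigma^{-1}\notin\mathcal L. \tag{1.2}$$
The first covers variance components, Toeplitz and banded matrices, and zero patterns. The second covers Gaussian graphical models. For fixed $p$, the classical statistics have a $\chi^2$ limit in which every fitted parameter removes one degree of freedom. In the behavioural sciences, the failure of such approximations in large models is known as the model size effect (Moshagen, 2012).

Large dimensional corrections are available when few parameters are fitted. For a fully specified matrix, Bai et al. (2009) corrected the likelihood ratio test, and Cai and Ma (2013) gave a rate optimal test. Jiang and Zhang (2016) corrected Wald's statistic, and pointed out its low power and its restriction to $p<n$. Zhong et al. (2017) and Zheng et al. (2019) treated general structures with a fixed number of parameters.

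When $d$ grows, limit laws are known for special patterns. Examples are block diagonal matrices (Jiang and Yang, 2013; Dette and Dörnemann, 2020) and banded matrices (Qiu and Chen, 2012). He et al. (2021) studied the likelihood ratio in factor analysis when there is no factor or the matrix is fully specified. For graphical models, the directional test of Di Caterina et al. (2025) replaces the classical statistics by a conditional calculation. To our knowledge, the law of the classical statistics has not been found for a general structure with growing $d$ and $p$ proportional to $n$.

We derive this law for Gaussian data. The main step is a general formula for the decrease of a spectral discrepancy when a linear structure is fitted (Theorem 3.1). It holds under a leverage condition that allows up to $o(n^{3/2})$ parameters. It yields a corrected Wald test together with its local power (Theorem 3.2), and also corrected likelihood ratio and factor analysis tests. For (1.2), under a slightly stronger condition, the Wald test remains valid when $p\ge n$.

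Section 2 introduces the statistics and the leverage condition. Section 3 gives the corrected tests. Section 4 examines their sizes and powers and the limits of their validity. Section 5 concludes, and the longer proofs are collected in Appendix A.

## 2. Preliminary

Let $S$ be the unbiased sample covariance matrix of $n+1$ observations from $N_p(\mu,\Sigma)$, so that $nS\sim W_p(n,\Sigma)$. Both $\Sigma\succ0$ and $\mathcal L$ may depend on $n$. The following notation is used.

- $q_n=p/n$, and $m=p(p+1)/2-d$ is the number of constraints.
- $S_0=\Sigma^{-1/2}S\Sigma^{-1/2}$ and $\tau(X)=p^{-1}\operatorname{tr}X$.
- $\|X\|$ is the operator norm and $\|X\|_k$ is the Schatten norm. Thus $\|X\|_2$ is the Frobenius norm.
- $P_{\mathcal L}$ is the orthogonal projection on $\mathcal L$ for the inner product $\operatorname{tr}(AB)$.

The following identity is classical. It identifies Wald's statistic with the generalized least squares criterion of Jöreskog and Goldberger (1972) and Browne (1974).

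**Proposition 2.1.** *For $p\le n$, Wald's statistics for (1.1) and (1.2) are $nF_1/2$ and $nF_2/2$, where*
$$F_1=\min_{A\in\mathcal L}\operatorname{tr}[(I-AS^{-1})^2],\qquad F_2=\min_{A\in\mathcal L}\operatorname{tr}[(I-AS)^2].$$

*Proof.* Let $B_1,\dots,B_m$ be a basis of $\mathcal L^\perp$. The estimated constraints $\operatorname{tr}(B_iS)$ have estimated covariances $2\operatorname{tr}(B_iSB_jS)/n$. So Wald's statistic is $n/2$ times the squared length of the projection of $I$ on $S^{1/2}\mathcal L^\perp S^{1/2}$. The orthogonal complement of this space is $S^{-1/2}\mathcal LS^{-1/2}$, which gives $F_1$. For (1.2), replace $S$ by $S^{-1}$. ∎

The formula for $F_2$ also makes sense for $p>n$, and we take it as the definition in that case.

**Definition 2.1.** The *leverage matrix* of a space $\mathcal V$ of symmetric matrices is $M(\mathcal V)=\sum_jA_j^2$, where $(A_j)$ is any orthonormal basis of $\mathcal V$.

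Write $M=M(\mathcal L_\Sigma)$, where $\mathcal L_\Sigma=\Sigma^{-1/2}\mathcal L\Sigma^{-1/2}$ for (1.1) and $\mathcal L_\Sigma=\Sigma^{1/2}\mathcal L\Sigma^{1/2}$ for (1.2). Our main condition is
$$\|M\|_2=o(p).\tag{L1}$$
Some results also require
$$\|M\|\log^2p=o(p).\tag{L2}$$
Since $\operatorname{tr}M=d$, we have $d/\sqrt p\le\|M\|_2\le d$. Thus (L1) holds whenever $d=o(p)$, and it implies $d=o(p^{3/2})$.

**Proposition 2.2.** *If a basis $(B_j)$ of $\mathcal V$ has Gram matrix $\Gamma\succeq cI$, then $M(\mathcal V)\preceq c^{-1}\sum_jB_j^2$. Consequently the operator and Frobenius norms of $M(\mathcal L_\Sigma)$ are at most $(\|\Sigma\|\|\Sigma^{-1}\|)^2$ times those of $M(\mathcal L)$.*

*Proof.* For a vector $x$, the matrix $\Gamma_x=(x'B_jB_kx)_{jk}$ is nonnegative definite, and $x'M(\mathcal V)x=\operatorname{tr}(\Gamma^{-1}\Gamma_x)\le c^{-1}\operatorname{tr}\Gamma_x$. Now take $B_j=RA_jR$, with $R=\Sigma^{\mp1/2}$ and $(A_j)$ orthonormal in $\mathcal L$. This gives $M(\mathcal L_\Sigma)\preceq\|R^{-1}\|^4\|R\|^2RM(\mathcal L)R$. ∎

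For example, suppose that $\Sigma$ has bounded condition number. The zero pattern of a graph with degrees $k_i$ has $M(\mathcal L)=\operatorname{diag}(1+k_i/2)$. So (L1) holds if $\sum k_i^2=o(p^2)$, whether or not the graph is decomposable. Both conditions hold if all degrees are $o(\sqrt p)$. They also hold for Toeplitz matrices, where $\|M(\mathcal L)\|\le\sum_{j=0}^{p-1}2/(p-j)=O(\log p)$.

### 2.1. CLT for linear spectral statistics

Let $F^q$ be the Marčenko–Pastur law of index $q$. We quote the real Gaussian case of Theorem 1.1 of Bai and Silverstein (2004), written in Fourier coefficients.

**Lemma 2.1.** *Let $q_n\to q\in(0,\infty)$, and let $g$ be analytic near $[(1-\sqrt q)^2\mathbf 1_{q<1},(1+\sqrt q)^2]$. Write $g(1+q+2\sqrt q\cos\theta)=c_0+2\sum_{k\ge1}c_k\cos k\theta$. Then*
$$\operatorname{tr}g(S_0)-p\int g\,dF^{q_n}\ \Rightarrow\ N\Big(\sum_{k\ge1}c_{2k},\ 2\sum_{k\ge1}kc_k^2\Big).$$

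We also use that the largest eigenvalue of $S_0$ tends to $(1+\sqrt q)^2$, and that for $q<1$ the smallest tends to $(1-\sqrt q)^2$ (Bai and Silverstein, 2010, Chapter 5).

## 3. The Proposed Testing Statistics

After whitening, the Wald and likelihood ratio statistics are minima over $A\in\mathcal L$ of a discrepancy
$$\mathcal D(A)=\operatorname{tr}f(T^{1/2}AT^{1/2}),$$
where $T$ is a multiple of $S_0$ or of $S_0^{-1}$. This family goes back to Swain (1975). Let $t_1,\dots,t_p$ be the eigenvalues of $T$, and set
$$G=Tf'(T),\qquad \kappa=\frac1{p^2}\sum_{i,j}t_it_j\frac{f'(t_i)-f'(t_j)}{t_i-t_j},$$
where the quotient is $f''(t_i)$ if $t_i=t_j$. The multiple is chosen so that $\operatorname{tr}G=0$, which means that the overall scale has already been fitted.

**Theorem 3.1.** *Let $p\to\infty$, and let $f$ be real analytic near a compact interval $\mathcal J\subset[0,\infty)$. Let $T$ be a random symmetric matrix whose law is invariant under orthogonal conjugation. Suppose that, with probability tending to one, its spectrum lies in $\mathcal J$ and $\operatorname{tr}G=0$. Let $\mathcal L$ contain $I$, and let $M=M(\mathcal L)$ satisfy (L1). Assume one of the following.*

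*(A) $\mathcal J\subset(0,\infty)$ and $f''>0$ on $\mathcal J$.*

*(B) (L2) holds, and with probability tending to one both $\kappa$ and $\tau(T^2f''(T))$ exceed a positive constant.*

*Then there is a constant $r>0$ such that, with probability tending to one, $\mathcal D$ is strongly convex on $\{A\in\mathcal L:\|A-I\|\le r\}$, with a fixed modulus in the Frobenius norm. Its minimizer $\hat A$ on this set satisfies*
$$\|\hat A-I\|=o_P(1),\qquad\|\hat A-I+\kappa^{-1}P_{\mathcal L}G\|_2=o_P(1),\tag{3.1}$$
$$\mathcal D(\hat A)=\mathcal D(I)-\frac{d\,\tau(G^2)}{p\,\kappa}+o_P(1).\tag{3.2}$$

The proof is in Appendix A. The correction in (3.2) can be nearly of order $\sqrt p$, while the error tends to zero. If $f$ is convex, then $\mathcal D$ is convex and $\hat A$ is a global minimizer.

Let $\delta_n$ be the Frobenius distance from $I$ to $\mathcal L_\Sigma$. Then $\delta_n^2$ is the value of $F_1$, or of $F_2$, with $\Sigma$ in place of $S$. It vanishes exactly under the null hypothesis.

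**Theorem 3.2.** *Consider (1.1) for Gaussian data. Suppose that $q_n\to q\in(0,1)$, that (L1) holds at the true $\Sigma$, and that $\delta_n\to\delta\in[0,\infty)$. Then*
$$\mathrm{CWST}_1=\frac{\dfrac n2F_1-m-\dfrac{pq_n}2+\dfrac{2q_n}{1-q_n}\,d}{p\sqrt{1+2q_n}}\ \Rightarrow\ N\Big(\frac{(1-q)^2\delta^2}{2q\sqrt{1+2q}},\,1\Big).\tag{3.3}$$
*In particular, $\mathrm{CWST}_1\Rightarrow N(0,1)$ under $H_0$.*

*Proof.* Replacing $(S,\mathcal L)$ by $(S_0,\mathcal L_\Sigma)$ does not change $F_1$. Set
$$\Omega=S_0^{-1},\qquad\hat\gamma=\tau(\Omega)/\tau(\Omega^2),\qquad B=\Omega-\hat\gamma\Omega^2.$$
Take $f(x)=(1-x)^2$ and $T=\hat\gamma\Omega$. Then $F_1=\min_{\mathcal L}\mathcal D$ and (A) holds. Moreover $G=-2\hat\gamma B$ has trace zero, and $\kappa=2\hat\gamma^2\tau(\Omega)^2$.

Under $H_0$ we have $I\in\mathcal L$. Formula (3.2) and the moments (A.11) give
$$F_1=\mathcal D(I)-\frac{2d\,\tau(B^2)}{p\,\tau(\Omega)^2}+o_P(1)=\mathcal D(I)-\frac{2d}n\cdot\frac{1+q_n}{1-q_n}+o_P(1).$$
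Here the errors $O_P(1/n)$ in (A.11) are harmless, because $d=o(p^2)$. Under the alternative, (A.13) adds the term $\kappa\delta_n^2/2$, which tends to $(1-q)^2\delta^2$. Finally, by (A.12),
$$\mathcal D(I)-pq_n\Rightarrow N\big(q+q^2,\ 4q^2(1+2q)\big).$$
Multiplying by $n/2$ and using $m=p(p+1)/2-d$ gives (3.3). ∎

Since $m$ already subtracts $d$, each parameter lowers the mean of Wald's statistic by $(1+q_n)/(1-q_n)$ in total.

**Corollary 3.1.** *Consider (1.2) for Gaussian data, with $q_n\to q\in(0,\infty)$ and $\delta_n\to\delta<\infty$. Assume (L1), and also (L2) if $q\ge1$. Then*
$$\mathrm{CWST}_2=\frac{(1+q_n)^2F_2-pq_n(1+q_n)-q_n+2(1+q_n)d/n}{2q_n}\ \Rightarrow\ N\Big(\frac{\delta^2}{2q},1\Big).\tag{3.4}$$

*Proof.* Repeat the preceding proof with $S_0$ in place of $\Omega$, using (B) when $q\ge1$. Up to $O_P(1/n)$, we now have $\hat\gamma=(1+q_n)^{-1}$ and $\tau(B^2)=q_n/(1+q_n)$. So the correction in (3.2) is $2d/\{n(1+q_n)\}+o_P(1)$, and $\kappa/2\to(1+q)^{-2}$.

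The function $g(x)=(1-x/(1+q))^2$ has $\int g\,dF^q=q/(1+q)$. Its only nonzero coefficient with $k\ge1$ is $c_2=q/(1+q)^2$. Apply Lemma 2.1 as in (A.12). ∎

For a fitted matrix $\hat\Sigma$, let $F_{ML}=\operatorname{tr}(\hat\Sigma^{-1}S)-\log\det(\hat\Sigma^{-1}S)-p$. Minimizing $F_{ML}$ maximizes the Wishart likelihood.

**Corollary 3.2.** *Let the data be Gaussian and $q_n\to q\in(0,1)$. Under the null hypothesis (1.2) and (L1), the maximum likelihood fit satisfies*
$$\mathrm{CLRT}=\frac{F_{ML}-p-(n-p-\frac12)\log(1-q_n)+d/n}{\sqrt{-2q_n-2\log(1-q_n)}}\ \Rightarrow\ N(0,1).\tag{3.5}$$
*Under the null hypothesis (1.1), (L1) and (L2), the same holds at a local maximum of the likelihood for which $\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|=o_P(1)$.*

*Proof.* For (1.2), take $f(x)=x-\log x-1$ and $T=S_0/\tau(S_0)$, and use (A). For (1.1), take $f(x)=x^{-1}+\log x-1$ and $T=\tau(S_0)S_0^{-1}$, and use (B). In both cases
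$$\kappa=\tau(T^2f''(T))=1,\qquad\tau(G^2)=q_n+O_P(1/n).$$
Hence $F_{ML}=\mathcal D(I)-d/n+o_P(1)$.

Also $\mathcal D(I)=\operatorname{tr}g(S_0)+O_P(1/n)$ with $g(x)=x-\log x-1$. For this function $c_1=0$, $c_k=(-\sqrt q)^k/k$ for $k\ge2$, and $p\int g\,dF^{q_n}=p+(n-p)\log(1-q_n)$. Apply Lemma 2.1. ∎

The factor model is not linear, but it can be reduced to a linear structure.

**Corollary 3.3.** *Let the data be Gaussian, $q_n\to q\in(0,1)$, and $\Sigma=\Lambda\Lambda'+\Psi$, where $\Psi\succ0$ is diagonal and $\Lambda$ has a fixed number $k$ of columns. Suppose that the smallest eigenvalue of $\Lambda'\Psi^{-1}\Lambda$ tends to infinity. Suppose also that the projection on the column space of $\Psi^{-1/2}\Lambda$ has diagonal entries at most $1/3$.*

*Let $F_1$ be the infimum of $\operatorname{tr}[(I-AS^{-1})^2]$ over all $k$-factor covariance matrices $A$. Then the statistic (3.3), computed with $(n-k,p-k,p)$ in place of $(n,p,d)$, converges to $N(0,1)$. With the same substitution, (3.5) holds at a local maximum of the $k$-factor likelihood for which $\|\Psi^{-1}\hat\Psi-I\|=o_P(1)$.*

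The proof is in Appendix A. After the substitution, $m$ equals the usual number $\{(p-k)^2-p-k\}/2$ of degrees of freedom.

## 4. Study of Sizes and Powers

Let $z_\alpha$ be the upper $\alpha$ quantile of the standard normal distribution function $\Phi$. The corrected tests reject above $z_\alpha$, while the classical Wald test refers $nF_1/2$ to $\chi^2_m$. Under the conditions of Theorem 3.2, if $d/p\to\rho\in[0,\infty]$, the classical test has limiting size
$$1-\Phi\Big(\frac{z_\alpha-q/2+2q\rho/(1-q)}{\sqrt{1+2q}}\Big).$$
Table 1 evaluates this limit, together with the factor $e(q)=(1-q)^2/\sqrt{1+2q}$ that appears in the power.

**Table 1.** Limiting sizes of the classical Wald test at $\alpha=0.05$, and the factor $e(q)$. The entries are values of the formulas, not simulations.

| $q$ | $\rho=0$ | $\rho=1$ | $\rho=3$ | $e(q)$ |
|---|---|---|---|---|
| 0.1 | 0.073 | 0.049 | 0.019 | 0.74 |
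| 0.3 | 0.119 | 0.031 | 0.001 | 0.39 |
| 0.5 | 0.162 | 0.008 | 0.000 | 0.18 |

Three conclusions follow.

(i) The classical test rejects too often when few parameters are fitted. Its size tends to zero when $d/p\to\infty$.

(ii) The limiting power of $\mathrm{CWST}_1$ is $\Phi(e(q)\delta^2/(2q)-z_\alpha)$. So $e(q)$ measures the loss caused by inverting $S$. Jiang and Zhang (2016) observed a loss of this kind numerically for the simple hypothesis.

(iii) The limiting power of $\mathrm{CWST}_2$ is $\Phi(\delta^2/(2q)-z_\alpha)$. This is the power function of the test of Cai and Ma (2013) for a fully specified matrix, although up to $o(n^{3/2})$ parameters have been fitted.

The next result shows that $o(p)$ cannot be replaced by $O(p)$ in (L1), and that the exponent $3/2$ is sharp even when the leverage is evenly spread.

**Proposition 4.1.** *Consider (1.1) with $\Sigma=I\in\mathcal L$ and $q_n\to q\in(0,1)$.*

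*(a) Let $\mathcal L$ consist of the matrices whose lower right block of order $p-1$ is a multiple of the identity. Then $d=p+1$, $\|M\|_2/p\to1/2$, and*
$$\mathrm{CWST}_1\Rightarrow N\Big(\frac{2q}{(1-q)\sqrt{1+2q}},1\Big).$$

*(b) For each $c>0$ there are structures with $d/p^{3/2}\to c$ and $\|M\|=O(d/p)$ for which*
$$\mathrm{CWST}_1\Rightarrow N\Big(\frac{8c^2q(1+q)}{(1-q)^3\sqrt{1+2q}},1\Big).$$

*Proof.* In (a), $M$ is diagonal, with first entry $(p+1)/2$ and the other entries bounded. The constraints involve only the last $p-1$ variables. By Proposition 2.1, $F_1$ is therefore the sphericity statistic of those variables. Apply Theorem 3.2 in dimension $p-1$ with one parameter, and compare the two centerings. Part (b) is proved in Appendix A. ∎

For (1.2), a different statistic needs no leverage condition. It is the gradient statistic of Terrell (2002), studentized by the statistic of Jiang and Zhang at the fitted matrix. Its proof uses the radial geometry that underlies the directional test of Di Caterina et al. (2025).

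**Proposition 4.2.** *Let the data be Gaussian, $\Sigma^{-1}\in\mathcal L$, $m\ge1$ and $a=(n-p-1)/2>0$. Let $\hat\Sigma$ minimize $F_{ML}$ under the null hypothesis. Then the law of*
$$Z=\frac{a\operatorname{tr}(\hat\Sigma S^{-1}-I)-m}{\sqrt{m+a\operatorname{tr}[(I-\hat\Sigma S^{-1})^2]}}$$
*is within $7(m^{-1/2}+a^{-1/2})$ of $N(0,1)$ in total variation.*

The proof is in Appendix A. We make no claim about the power of this last test.

## 5. Conclusion

Under the leverage condition, the null law of Wald's statistic does not depend on the unknown parameters, and it depends on the structure only through $d$. This property of the classical theory thus survives with $p$ proportional to $n$ and up to $o(n^{3/2})$ parameters. What changes is the number of degrees of freedom that a parameter removes. It is $(1+q)/(1-q)$ for $F_1$, $1/(1+q)$ for $F_2$, and one for the likelihood ratio.

Some restrictions remain. The explicit laws assume Gaussian data, whereas Jiang and Zhang (2016) and Zheng et al. (2019) allow other populations for fixed $d$. Theorem 3.1 itself needs only orthogonal invariance. We have not shown that the local maxima in Corollaries 3.2 and 3.3 are global. Finally, (L1) is sharp in order, but we do not claim that it is necessary for each individual structure.

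## Appendix A. Proofs

### • Moment bounds for Theorem 3.1

Condition on the eigenvalues of $T$. Then $T=U\operatorname{diag}(t_i)U'$, with $U$ uniform on $SO(p)$. The letters $u,v,w,u_1,\dots$ denote complex valued functions of $T$ whose norms are bounded by a constant. The constants $C$ depend only on such bounds.

Let $\mathcal L_0$ be the traceless part of $\mathcal L$, with orthonormal basis $A_1,\dots,A_{d-1}$. Define
$$PX=\sum_j\operatorname{tr}(A_jX)A_j,\qquad Y=PG=\sum_jY_jA_j,\qquad M_u=\sum_jA_juA_j,$$
$$K_{uv}\Delta=P(u\Delta v)-\tau(u)\tau(v)\Delta\qquad(\Delta\in\mathcal L_0).$$
The matrix of $K_{uv}$ is symmetric. Put $h=\|M\|_2$ and $\varepsilon=(h^2+d)/p^2$. By (L1), $\varepsilon\to0$. Four tools are needed.

*Invariance.* The traceless symmetric matrices form an irreducible representation of $SO(p)$, of dimension $N=(p-1)(p+2)/2$. An invariant symmetric bilinear form on them is therefore a multiple of the inner product. Computing traces gives
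$$\mathrm EY_iY_j=\delta_{ij}\frac{\operatorname{tr}G^2}N,\qquad\mathrm E\|Pu\|_2^2\le\frac{Cd}p,\qquad\mathrm EK_{uv}=O(p^{-1})\,\mathrm{Id}.\tag{A.1}$$
For the last relation, the form $\operatorname{tr}(AuBv)$ has trace $\frac12(\operatorname{tr}u\operatorname{tr}v+\operatorname{tr}uv)-\tau(uv)$ on the traceless matrices.

*Trace inequalities.* We have
$$\sum_{i,j}\|A_iuA_j\|_2^2\le Ch^2,\qquad\sum_j\|A_juY\|_2^2\le Ch\|Y\|_4^2,\qquad\|M_u\|_2\le Ch.\tag{A.2}$$
The first two follow from $\sum_j\|A_jX\|_2^2\le\operatorname{tr}(MXX^*)$ and the Cauchy–Schwarz inequality. For the third, it suffices to take $u$ real with $\|u\|\le1$. Then $M\pm M_u\succeq0$, so $\operatorname{tr}[(M-M_u)(M+M_u)]\ge0$.

*Poincaré inequality.* For antisymmetric $J$, let $\partial_J$ be the derivative along $U\mapsto e^{sJ}U$. Thus $\partial_Ju=[J,u]$. Let $\partial_a$ range over these derivatives for an orthonormal basis $(J_a)$ of the antisymmetric matrices. The logarithmic Sobolev inequality on $SO(p)$ (Meckes, 2019, Chapter 5) implies, for smooth $\psi$ with values in a Euclidean space,
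$$\operatorname{Var}\psi:=\mathrm E|\psi-\mathrm E\psi|^2\le\frac Cp\,\mathrm E\sum_a|\partial_a\psi|^2.\tag{A.3}$$
The maps $J\mapsto[J,u]$ and $J\mapsto P[J,G]$ have bounded norm. Hence, for any matrix $X$ and any linear map $\mathcal R$ on $\mathcal L_0$,
$$\sum_a|\operatorname{tr}(X\partial_au)|^2\le C\|X\|_2^2,\qquad\sum_a|\mathcal R\,\partial_aY|^2\le C\sum_j|\mathcal RA_j|^2.\tag{A.4}$$
In particular, for $\Delta\in\mathcal L_0$,
$$\sum_a\|(\partial_aK_{uv})\Delta\|_2^2\le C\sum_i\big(\|A_iu\Delta\|_2^2+\|A_iv\Delta\|_2^2\big)\le C\|M\|\,\|\Delta\|_2^2.\tag{A.5}$$

*Integration by parts.* Since $\sum_aJ_aXJ_a=\frac12(X'-\operatorname{tr}X\cdot I)$ and $\operatorname{tr}G=0$, we have $\sum_a\partial_a^2G=-pG$. Also $\sum_a(\partial_aY_j)J_a=[A_j,G]$. Write $\nabla_j$ for $\partial_J$ evaluated at $J=[A_j,G]$. Then
$$\mathrm E(Y_j\psi)=\frac1p\,\mathrm E\sum_a\partial_aY_j\,\partial_a\psi=\frac1p\,\mathrm E\nabla_j\psi.\tag{A.6}$$
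Meckes and Meckes (2020) used such infinitesimal rotations for the normal approximation of projections of $T$. The derivatives that we need are
$$\nabla_ju=[[A_j,G],u],\qquad\nabla_jY=2\tau(G^2)A_j+\tilde KA_j,\tag{A.7}$$
where $\tilde K=2K_{I,G^2}-2K_{G,G}$. Note that $\nabla_ju$ is a sum of four terms of the form $u_1A_ju_2$.

**Lemma A.1.** *Write $K=K_{uv}$, and suppose $\varepsilon\le1$.*

*(a) $\mathrm E\|K\|_{HS}^2\le Ch^2/p$ and $\mathrm E\|K\|\le C(\|M\|/p)^{1/2}\log p$. For a fixed unit $\Delta\in\mathcal L_0$, $\mathrm E\|K\Delta\|_2^2\le C\|M\|/p$.*

*(b) $\mathrm E\|Y\|_4^4\le Ch^2/p^2$ and $\operatorname{Var}\|Y\|_2^2\le C\varepsilon$.*

*(c) $\mathrm E\|KY\|_2^2\le C\varepsilon$.*

*(d) $\mathrm E|\operatorname{tr}(Y\cdot KY)|+\mathrm E|\operatorname{tr}(YuYvYw)|\le C\sqrt\varepsilon$.*

*Proof.* (a) The first and third bounds follow from (A.1), (A.2), (A.3) and (A.5). The contribution of $\mathrm EK$ is absorbed because $h^2\ge d/p$ and $\|M\|\ge1/p$.

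For the operator norm we use the symmetrization idea of Huang and Tropp (2021). We may assume that $u$ and $v$ are real. Let $X$ be the difference of two independent copies of $K$, and let $k$ be odd, so that $\mathrm EX^k=0$. In an eigenbasis of $X$, the mean value theorem gives $\|\partial(X^k)\|_{HS}^2\le2k^2\operatorname{tr}[X^{2k-2}(\partial X)^2]$. Apply (A.3) on the product space, then (A.5) and Hölder's inequality:
$$\mathrm E\operatorname{tr}X^{2k}\le\frac{Ck^2\|M\|}p\,\mathrm E\operatorname{tr}X^{2k-2}\le\frac{Ck^2\|M\|}p\,d^{1/k}\big(\mathrm E\operatorname{tr}X^{2k}\big)^{1-1/k}.$$
Take $k$ of order $\log p$ and use $\mathrm E\|K-\mathrm EK\|\le\mathrm E\|X\|$.

(b) By (A.1), $0\preceq\mathrm EY^2\preceq CM/p$. By (A.3) and (A.4),
$$\mathrm E\|Y\|_4^4=\|\mathrm EY^2\|_2^2+\operatorname{Var}(Y^2)\le\frac{Ch^2}{p^2}+\frac Cp\,\mathrm E\operatorname{tr}(MY^2)\le\frac{Ch^2}{p^2}.$$
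Similarly, $\operatorname{Var}\|Y\|_2^2\le Cp^{-1}\mathrm E\|Y\|_2^2\le Cd/p^2$. Together with (A.2), we also obtain
$$\mathrm E\sum_j\|A_juY\|_2^2\le Ch^2/p.\tag{A.8}$$

(c) Use $\partial_a(KY)=(\partial_aK)Y+K\partial_aY$. By (A.3)–(A.5), (A.8) and part (a), $\operatorname{Var}(KY)\le Ch^2/p^2$. By (A.6),
$$\mathrm E\,KY=\frac1p\,\mathrm EP\sum_j\{(\nabla_ju)A_jv+uA_j\nabla_jv\}.$$
The sum consists of eight matrices of the form $u_1M_{u_2}u_3$. Hence $\|\mathrm EKY\|_2\le Ch/p$ by (A.2).

(d) We first show that
$$|\mathrm E\operatorname{tr}(Yu_1M_{u_2}u_3)|\le Ch^2/p.\tag{A.9}$$
Write $Y=\sum_iY_iA_i$ and apply (A.6). The result is $p^{-1}$ times a bounded number of sums over $i,j$. Each summand is the trace of a product containing $A_i$ twice, $A_j$ twice, and functions of $T$. After a cyclic shift, the product splits into two halves, each containing one $A_i$ and one $A_j$. The Cauchy–Schwarz inequality and (A.2) bound each sum by $Ch^2$, which proves (A.9).

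Now let $\xi_2=\operatorname{tr}(Y\cdot KY)$ and $\xi_3=\operatorname{tr}(YuYvYw)$. By (A.4),
$$\sum_a|\partial_a\xi_2|^2\le C\big(\|KY\|_2^2+\|Y\|_4^4\big),\qquad\sum_a|\partial_a\xi_3|^2\le C\big(1+\|Y\|^2\big)\|Y\|_4^4.$$
Since $\|Y\|^2\le\|G\|_2^2\le Cp$, both variances are at most $C\varepsilon$. It remains to bound the means.

Applying (A.6) and (A.7) to one factor $Y$ of $\xi_2$ gives
$$p\,\mathrm E\xi_2=2\tau(G^2)\,\mathrm E\operatorname{tr}K+\mathrm E\operatorname{tr}(K\tilde K)+\mathrm E\sum_j\operatorname{tr}\{A_j(\nabla_ju)Yv+A_juY\nabla_jv\}.$$
The first term is $O(d/p)$ by (A.1). The second is $O(h^2/p)$ by (a). The third is a sum of eight terms of the form (A.9). So $|\mathrm E\xi_2|\le C\varepsilon$.

Likewise $p\,\mathrm E\xi_3=\mathrm E\sum_j\operatorname{tr}\{A_j\nabla_j(uYvYw)\}$. By (A.7), three kinds of terms occur.

- When the derivative falls on $u$, $v$ or $w$, the product contains $A_j$ twice and $Y$ twice. It splits cyclically into two halves, each with one $A_j$ and one $Y$, so (A.8) applies.
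- When a factor $Y$ is replaced by $2\tau(G^2)A_j$, the sum over $j$ has the form (A.9).
- When a factor $Y$ is replaced by $\tilde KA_j$, the sum is at most $C\|\tilde K\|_{HS}(\sum_j\|A_ju_1Y\|_2^2)^{1/2}$, so (a) and (A.8) apply.

Each kind contributes $O(h^2/p)$. Hence $|\mathrm E\xi_3|\le C\varepsilon$. ∎

### • Proof of Theorem 3.1

Fix a contour around $\mathcal J$ within the domain of analyticity of $f$, and put $u_z=T(z-T)^{-1}$. For $\|\Delta\|$ below a small constant, expanding $\log\det(I-u_z\Delta)$ in Cauchy's formula gives
$$\mathcal D(I+\Delta)-\mathcal D(I)=\sum_{k\ge1}\frac1{2\pi ik}\oint f'(z)\operatorname{tr}[(u_z\Delta)^k]\,dz.\tag{A.10}$$
The first term is $\operatorname{tr}(G\Delta)$. Write the second as $\frac12\operatorname{tr}(\Delta\cdot\mathcal K\Delta)$, where $\mathcal K$ is the Hessian on $\mathcal L$. With respect to the decomposition $\mathcal L=\operatorname{span}(I/\sqrt p)\oplus\mathcal L_0$, and with $w=T^2f''(T)$,
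$$\mathcal K=\begin{pmatrix}\tau(w)&(Pw)^*/\sqrt p\\ Pw/\sqrt p&\kappa\,\mathrm{Id}+K^\circ\end{pmatrix},\qquad K^\circ=\frac1{2\pi i}\oint f'(z)K_{u_zu_z}\,dz.$$

*Convexity.* In an eigenbasis of $T$, the Hessian form is
$$\sum_{i,j}t_it_j\frac{f'(t_i)-f'(t_j)}{t_i-t_j}\Delta_{ij}^2.$$
So under (A), $\mathcal K\succeq c\,\mathrm{Id}$ and $\kappa\ge c$ for a constant $c>0$. Under (B), the same holds with probability tending to one. Indeed, $\|K^\circ\|=o_P(1)$ by Lemma A.1(a), and $\|Pw\|_2/\sqrt p=o_P(1)$ by (A.1).

By (A.10), the Hessian at $I+\Delta$ differs from $\mathcal K$ by $O(\|\Delta\|)$ in operator norm. This proves strong convexity for a small constant $r$.

*Value at a trial point.* Let $\Delta_0=-Y/\kappa$. By Lemma A.1(b), $\|\Delta_0\|\le\|\Delta_0\|_4=o_P(1)$. Consider (A.10) at $\Delta_0$.

The linear term is $-\|Y\|_2^2/\kappa$. By Lemma A.1(d), integrated over the contour, the quadratic term is $\|Y\|_2^2/(2\kappa)+o_P(1)$ and the cubic term is $o_P(1)$. The remaining terms sum to $O(\|Y\|_4^4)=o_P(1)$. Moreover, (A.1) and Lemma A.1(b) give $\|Y\|_2^2=2d\,\tau(G^2)/p+o_P(1)$. Therefore
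$$\mathcal D(I+\Delta_0)=\mathcal D(I)-\frac{d\,\tau(G^2)}{p\kappa}+o_P(1).$$

*Gradient at the trial point.* Differentiating (A.10), the gradient on $\mathcal L$ at $I+\Delta_0$ is
$$Y+\mathcal K\Delta_0+O(\|\Delta_0\|_4^2)=-\frac{K^\circ Y}\kappa-\frac{\operatorname{tr}(wY)}{p\kappa}\,I+O(\|\Delta_0\|_4^2),$$
with the error measured in Frobenius norm. The first term on the right is $o_P(1)$ by Lemma A.1(c). The second has norm at most $C\|Pw\|_2\|Y\|_2/\sqrt p=O_P(d/p^{3/2})=o_P(1)$.

The gradient is thus $o_P(1)$. By strong convexity, $\|\hat A-I-\Delta_0\|_2$ and $\mathcal D(I+\Delta_0)-\mathcal D(\hat A)$ are both $o_P(1)$. All the bounds are uniform over the spectra allowed by the hypotheses, so the conditioning can be removed. This proves (3.1) and (3.2). ∎

### • Calculation of the moments and of the law of $\mathcal D(I)$

The moments $\beta_k=\int x^k\,dF^q$ for $k=0,\dots,5$ are
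$$1,\quad1,\quad1+q,\quad1+3q+q^2,\quad1+6q+6q^2+q^3,\quad1+10q+20q^2+10q^3+q^4.$$
For $q<1$, the substitution $x\mapsto(1-q)^2/x$ gives $\int x^{-k}dF^q=\beta_{k-1}/(1-q)^{2k-1}$. By Lemma 2.1, the following hold with $q=q_n$, up to errors $O_P(1/n)$:
$$\begin{gathered}\tau(\Omega)=\frac1{1-q},\quad\tau(\Omega^2)=\frac1{(1-q)^3},\quad\hat\gamma=(1-q)^2,\quad\tau(B^2)=\frac{q(1+q)}{(1-q)^3},\\ \tau(B\Omega^2)=-\frac{q(2+q)}{(1-q)^5},\qquad\tau(B^2\Omega^2)=\frac{q+9q^2+8q^3+q^4}{(1-q)^7}.\end{gathered}\tag{A.11}$$

Since $\hat\gamma$ minimizes $\operatorname{tr}[(I-\gamma\Omega)^2]$, replacing it by $(1-q_n)^2$ changes this quantity by $O_P(1/n)$. So we apply Lemma 2.1 to $g(x)=(1-(1-q)^2/x)^2$, for which $\int g\,dF^q=q$.

The $k$th Fourier coefficient of the Poisson kernel $(1-q)/x$ is $(-\sqrt q)^k$. That of its square is $(-\sqrt q)^k\{k+(1+q)/(1-q)\}$. Hence $c_k=(1-q)^2(k-1)(-\sqrt q)^k$ for $k\ge1$. Summing the two series of Lemma 2.1 gives
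$$\mathcal D(I)-pq_n\Rightarrow N\big(q+q^2,\ 4q^2(1+2q)\big).\tag{A.12}$$

### • Calculation of the noncentrality

Let $f(x)=(1-x)^2$, and let $\mathcal L$ denote the whitened structure. Suppose that $0<\delta_n=O(1)$, and put $\ell=(I-P_{\mathcal L}I)/\delta_n$. Then $\|\ell\|_2=1$ and $\operatorname{tr}\ell=\delta_n$.

The space $\mathcal L^+=\mathcal L\oplus\operatorname{span}(\ell)$ contains $I$ and has leverage matrix $M+\ell^2$. So Theorem 3.1 applies to it. Let $\hat A$ and $\mathcal K$ be the minimizer and the Hessian on $\mathcal L^+$. As $\mathcal D$ is quadratic and $\mathcal L$ is a hyperplane of $\mathcal L^+$,
$$\min_{\mathcal L}\mathcal D-\mathcal D(\hat A)=\frac{\{\operatorname{tr}(\ell\hat A)\}^2}{2\operatorname{tr}(\ell\cdot\mathcal K^{-1}\ell)}.$$

By (A.1), $\operatorname{tr}(\ell G)=O_P(p^{-1/2})$. Then (3.1) gives $\operatorname{tr}(\ell\hat A)=\delta_n+o_P(1)$. The component of $\ell$ along $I$ has norm $\delta_n/\sqrt p\to0$. Since $\|M\|\le\|M\|_2=o(p)$, Lemma A.1(a) and the block form of $\mathcal K$ give $\|\mathcal K\ell-\kappa\ell\|_2=o_P(1)$. As $\|\mathcal K^{-1}\|=O_P(1)$, the denominator is $2/\kappa+o_P(1)$. Therefore
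$$\min_{\mathcal L}\mathcal D=\mathcal D(I)-\frac{d\,\tau(G^2)}{p\kappa}+\frac{\kappa\delta_n^2}2+o_P(1).\tag{A.13}$$

### • Proof of Corollary 3.3

By rescaling the variables, assume that $\Psi=I$. Let $\Pi$ be the projection on the column space of $\Lambda$. Write $I-\Pi=QQ'$ with $Q'Q=I_{p-k}$, and put $\Omega_\infty=QQ'S_0^{-1}QQ'$. The matrix $\Sigma^{-1/2}-QQ'$ has rank $k$ and norm $o(1)$. Hence
$$\|S^{-1}-\Omega_\infty\|_1=o_P(1).\tag{A.14}$$

*The reduced structure.* For diagonal $D$ we have
$$\|Q'DQ\|_2^2\ge\operatorname{tr}D^2-2\operatorname{tr}(D^2\Pi)\ge\tfrac13\|D\|_2^2,\qquad\|Q'DQ\|\ge\tfrac29\|D\|.\tag{A.15}$$
For the second bound, choose $i$ with $|D_{ii}|=\|D\|$. The $(i,i)$ entry of $QQ'DQQ'$ then has modulus at least $(1-\Pi_{ii})(1-2\Pi_{ii})\|D\|$.

So the space $\tilde{\mathcal L}=\{Q'DQ:D\text{ diagonal}\}$ has dimension $p$ and contains $I_{p-k}$. By Proposition 2.2, its leverage matrix is at most $3I$. Also $n(Q'S_0^{-1}Q)^{-1}\sim W_{p-k}(n-k,I)$ (Muirhead, 1982, Theorem 3.2.11). Thus Theorem 3.2 and Corollary 3.2 apply to this reduced problem, with $(n-k,p-k,p)$ in place of $(n,p,d)$. Let $\tilde F$ be its fitted discrepancy and $\hat\gamma$ its fitted scale.

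*Comparison with the factor model.* Let $f(x)$ be $(1-x)^2$ or $x^{-1}+\log x-1$. Let $x_1\le\dots\le x_p$ be the eigenvalues of $D^{1/2}S^{-1}D^{1/2}$. Minimizing over the loadings for fixed $D$ gives the classical profile criterion (Jöreskog and Goldberger, 1972; Swain, 1975)
$$\psi(D)=\sum_{i=1}^pf(x_i)-\sum_{i\le k,\ x_i<1}f(x_i).$$

Consider the set $\|D/\hat\gamma-I\|\le r$, for a small constant $r$. By (A.14) and Mirsky's inequality, the $x_i$ differ from the eigenvalues of $D^{1/2}\Omega_\infty D^{1/2}$ by $o_P(1)$ in total, uniformly on this set. The latter consist of $k$ zeros and the eigenvalues of the reduced problem. So $\psi$ is uniformly within $o_P(1)$ of the reduced discrepancy.

By Theorem 3.1 and (A.15), the reduced discrepancy is strongly convex in $D$, and its minimizer is within $o_P(1)$ of $\hat\gamma I$ in operator norm. Hence $\psi$ has an interior local minimizer $\hat D$, with $\|\hat D-\hat\gamma I\|=o_P(1)$ and $\psi(\hat D)=\tilde F+o_P(1)$. For the likelihood $\hat\gamma\to1$, and that assertion follows.

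For Wald's criterion, let $\varphi(D)=\operatorname{tr}[(I-DS^{-1})^2]$. On the same set $\varphi=\psi+k+o_P(1)$, so $\varphi$ has an interior local minimum with value $\tilde F+k+o_P(1)$. This minimum is global because $\varphi$ is convex. Since $\psi(D)\ge\varphi(D)-k$ for every $D\succeq0$, we conclude that $\inf\psi=\tilde F+o_P(1)$. ∎

### • Proof of Proposition 4.1(b)

Identify the traceless symmetric matrices isometrically with $\mathbb R^N$. Let $Z$ be an $N\times(d-1)$ standard Gaussian matrix, independent of $S$. Let $\mathcal L$ be spanned by $I$ and the columns of $Z$. Put $\theta=(d-1)/N$, so that $p\theta^2\to4c^2$.

With probability tending to one, $Z'Z\succeq NI/2$ and every column of $Z$ represents a matrix of norm $O(\sqrt p)$. Proposition 2.2 then gives $\|M\|=O(d/p)$.

Condition on $S$, with its spectrum bounded away from zero and infinity. Minimizing first over the multiple of $I$ gives
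$$\mathcal D(I)-F_1=B'Z(Z'\mathcal QZ)^{-1}Z'B=:\xi.$$
Here $B$ is regarded as a vector, and $\mathcal Q$ represents the form $\operatorname{tr}[(\Delta\Omega)^2]-\{\operatorname{tr}(\Delta\Omega^2)\}^2/\operatorname{tr}\Omega^2$. The eigenvalues $k_1,\dots,k_N$ of $\mathcal Q$ lie between $\|S\|^{-2}$ and $\|\Omega\|^2$. Their moments satisfy
$$\kappa_l:=N^{-1}\sum_ik_i^l=\tau(\Omega^l)^2+O(1/p),\qquad l=1,2.$$

In an eigenbasis of $\mathcal Q$, the mean of $Z(Z'\mathcal QZ)^{-1}Z'$ is diagonal by sign symmetry. Let $z_j$ be the rows of $Z$. The $i$th diagonal entry is the mean of $\zeta_i/(1+k_i\zeta_i)$, where
$$\zeta_i=z_i'V_i^{-1}z_i,\qquad V_i=\sum_{j\ne i}k_jz_jz_j'=N\kappa_1(I+\Xi_i).$$
Direct calculation gives $\mathrm E\Xi_i=O(1/N)I$ and $\mathrm E\operatorname{tr}\Xi_i^2=(1+o(1))d\theta\kappa_2/\kappa_1^2$. By the standard singular value bounds for Gaussian matrices, $\|\Xi_i\|/\sqrt\theta$ and $\|(I+\Xi_i)^{-1}\|$ have bounded moments of each fixed order. Expanding the inverse to second order, uniformly in $i$,
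$$\mathrm E\zeta_i=\frac\theta{\kappa_1}+\frac{\theta^2\kappa_2}{\kappa_1^3}+o(\theta^2),\qquad\mathrm E\zeta_i^2=\frac{\theta^2}{\kappa_1^2}+o(\theta^2),\qquad\mathrm E\zeta_i^3=O(\theta^3).$$
It follows that
$$\mathrm E\xi=\frac{p\theta\,\tau(B^2)}{\kappa_1}+\frac{p\theta^2}{\kappa_1^2}\Big\{\frac{\kappa_2}{\kappa_1}\tau(B^2)-\tau(B^2\Omega^2)+\frac{\tau(B\Omega^2)^2}{\tau(\Omega^2)}\Big\}+o(1).$$
The first term is the correction used in Theorem 3.2, up to $o(1)$. By (A.11), the expression in braces tends to $-4q^2(1+q)/(1-q)^7$. So the second term tends to $-16c^2q^2(1+q)/(1-q)^3$.

The gradient of $\xi$ in $Z$ is $2(B-\mathcal QZb)b'$, where $b=(Z'\mathcal QZ)^{-1}Z'B$. Its mean square is at most $Cp\,\mathrm E|b|^2=O(p^2d/N^2)=o(1)$. By the Gaussian Poincaré inequality, $\xi-\mathrm E\xi=o_P(1)$.

By Fubini's theorem, there are nonrandom choices of $Z$ for which this expansion of $\xi$ holds in probability over $S$, and for which $\|M\|=O(d/p)$. Dividing the additional shift of $F_1$ by $2q\sqrt{1+2q}$ completes the proof. ∎

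### • Proof of Proposition 4.2

Put $\eta=m^{-1/2}+a^{-1/2}$. We may assume $\eta\le1/7$, so that $a\ge49$.

Given $P_{\mathcal L}S$, the quantity $\operatorname{tr}(\Sigma^{-1}S)$ is fixed. Hence $S$ has density proportional to $(\det S)^a$ on a bounded convex set of dimension $m$. The likelihood equations say that $\hat\Sigma$ is a point of this set, determined by $P_{\mathcal L}S$. Define
$$E=\hat\Sigma S^{-1}-I,\qquad R=a\operatorname{tr}E-m,\qquad V=m+a\operatorname{tr}E^2.$$
Let a dot denote the derivative along the vector field $S-\hat\Sigma$, whose divergence is $m$. The divergence theorem gives $\mathrm E(R\psi)=\mathrm E\dot\psi$ for the functions $\psi$ used below. There is no boundary term, because $\|E\|=O(1/\det S)$ on the set and $a\ge49$.

Since $\dot E=E+E^2$, we have $\dot R=R+V$ and $\dot V=2a\operatorname{tr}(E^2+E^3)$. The eigenvalues of $E$ are real, so $\rho=\dot V/(2V^{3/2})$ satisfies $|\rho|\le V^{-1/2}+a^{-1/2}\le\eta$.

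Take $\psi=g(Z)/\sqrt V$, where $g$ is continuously differentiable with bounded derivative. Then
$$\mathrm E\{Zg(Z)-g'(Z)\}=\mathrm E\{(V^{-1/2}-\rho)Zg'(Z)-\rho\,g(Z)\}.$$
The choice $g(z)=z$ gives $\mathrm EZ^2\le1+3\eta\,\mathrm E|Z|$, and hence $\mathrm E|Z|\le1.24$.

For a continuous test function with values in $[0,1]$, Stein's equation has a solution with $|g|\le\sqrt{\pi/2}$ and $|g'|\le2$ (Nourdin and Peccati, 2012, Theorem 3.3.1). The total variation distance is therefore at most $(4\times1.24+\sqrt{\pi/2})\eta<7\eta$. ∎

## References

Anderson, T. W. (1970). Estimation of covariance matrices which are linear combinations or whose inverses are linear combinations of given matrices. In *Essays in Probability and Statistics*, 1–24. University of North Carolina Press.

Bai, Z. D., Jiang, D., Yao, J. and Zheng, S. (2009). Corrections to LRT on large-dimensional covariance matrix by RMT. *Ann. Statist.* 37, 3822–3840.

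Bai, Z. D. and Silverstein, J. W. (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. *Ann. Probab.* 32, 553–605.

Bai, Z. D. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer.

Browne, M. W. (1974). Generalized least squares estimators in the analysis of covariance structures. *South African Statist. J.* 8, 1–24.

Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* 19, 2359–2388.

Dette, H. and Dörnemann, N. (2020). Likelihood ratio tests for many groups in high dimensions. *J. Multivariate Anal.* 178, 104605.

Di Caterina, C., Reid, N. and Sartori, N. (2025). Directional tests in Gaussian graphical models. *Statist. Sinica* 35.

He, Y., Wang, Z. and Xu, G. (2021). A note on the likelihood ratio test in high-dimensional exploratory factor analysis. *Psychometrika* 86, 442–463.

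Huang, D. and Tropp, J. A. (2021). From Poincaré inequalities to nonlinear matrix concentration. *Bernoulli* 27, 1724–1744.

Jiang, D. and Zhang, Q. (2016). Modifications of Wald's score tests on large dimensional covariance matrices structure. arXiv:1602.08548.

Jiang, T. and Yang, F. (2013). Central limit theorems for classical likelihood ratio tests for high-dimensional normal distributions. *Ann. Statist.* 41, 2029–2074.

Jöreskog, K. G. and Goldberger, A. S. (1972). Factor analysis by generalized least squares. *Psychometrika* 37, 243–260.

Meckes, E. S. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

Meckes, E. S. and Meckes, M. W. (2020). Random matrices with prescribed eigenvalues and expectation values for random quantum states. *Trans. Amer. Math. Soc.* 373, 5141–5170.

Moshagen, M. (2012). The model size effect in SEM: inflated goodness-of-fit statistics are due to the size of the covariance matrix. *Struct. Equ. Modeling* 19, 86–98.

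Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

Nourdin, I. and Peccati, G. (2012). *Normal Approximations with Malliavin Calculus*. Cambridge University Press.

Qiu, Y. and Chen, S. X. (2012). Test for bandedness of high-dimensional covariance matrices and bandwidth estimation. *Ann. Statist.* 40, 1285–1314.

Swain, A. J. (1975). A class of factor analysis estimation procedures with common asymptotic sampling properties. *Psychometrika* 40, 315–335.

Terrell, G. R. (2002). The gradient statistic. *Comput. Sci. Statist.* 34, 206–215.

Zheng, S., Chen, Z., Cui, H. and Li, R. (2019). Hypothesis testing on linear structures of high-dimensional covariance matrix. *Ann. Statist.* 47, 3300–3334.

Zhong, P.-S., Lan, W., Song, P. X. K. and Tsai, C.-L. (2017). Tests for covariance structures with high-dimensional repeated measurements. *Ann. Statist.* 45, 1185–1213.
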